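# On lifting degenerate multi-row Gomory cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zambelli proved that every minimal inequality of the continuous multi-row relaxation of a rational mixed-integer program comes from a nondegenerate minimal valid function, that is, from a maximal lattice-free convex set with the fractional vertex in its interior. We ask whether degenerate minimal functions remain dispensable once cuts are lifted. For rational data the answer is yes if all lifted variables are integer, for any number of rows and any linear constraints on the integer variables. The replacement even keeps the number of linear pieces. The answer is no for fixed-charge variables. We give a three-row instance in which a cut lifted from a degenerate minimal function is not implied by the linear relaxation together with all cuts lifted from nondegenerate minimal functions of the same rows.

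---

Multi-row cuts are usually built in two steps. The coefficients of the continuous nonbasic variables are read off a maximal lattice-free convex set containing the fractional vertex $f$, following Andersen et al. [1] and Borozan and Cornuéjols [7]. The other coefficients are then found by lifting, as in Dey and Wolsey [12], Conforti et al. [8] and Basu et al. [3, 6]. Cornuéjols and Margot [9] for two rows, and Zambelli [17] in general, showed that sets with $f$ on the boundary can be ignored in the first step, and the theory of lifting has been developed for $f$ in the interior. Whether this loses anything in the second step does not seem to have been asked.

We first consider the model

$$x=f+\sum_{j=1}^k r^js_j+Py,\qquad (x,y)\in Q\cap\mathbb Z^{q+n},\qquad s\in\mathbb R^k_+, \tag{1}$$

where $f,r^1,\dots,r^k\in\mathbb Q^q$, $P\in\mathbb Q^{q\times n}$, and $Q$ is a rational polyhedron. Let $Q_0=\{x\mid (x,0)\in Q\}$ and $S=Q_0\cap\mathbb Z^q$, and assume $f\notin S$. The choice $Q=\mathbb R^q\times\mathbb R^n_+$ gives the mixed-integer corner relaxation. Other choices allow binary variables, or the constraints on the basic variables studied in [4, 11].

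A function $\psi:\mathbb Q^q\to\mathbb R\cup\{+\infty\}$ is *valid* for $S$ if $\sum_r\psi(r)s_r\ge1$ for every finitely supported $s\ge0$ with $f+\sum_r rs_r\in S$. It is *minimal* if no other valid function lies below it. Let $\operatorname{dom}\psi$ be the set where $\psi$ is finite. As in [17], $\psi$ is *nondegenerate* if $\operatorname{dom}\psi=\mathbb Q^q$, and *degenerate* otherwise. For $S=\mathbb Z^q$, the nondegenerate minimal functions are the gauges of the sets $B-f$, where $B$ is a maximal lattice-free convex set with $f$ in its interior [4, 7]. The *number of linear pieces* of $\psi$ is the least number of convex cones that cover $\operatorname{dom}\psi$ and on each of which $\psi$ is linear.

A vector $\beta\in\mathbb R^n$ is a *lifting* of a minimal function $\psi$ if

$$\psi(x-f-Py)+\beta^\top y\ge1\qquad\text{for all }(x,y)\in Q\cap\mathbb Z^{q+n}.$$

Since minimal functions are sublinear, this says that the *lifted cut* $\sum_j\psi(r^j)s_j+\beta^\top y\ge1$ is valid for (1) for every choice of the rays.

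The theorem of [17] provides a nondegenerate function with prescribed values on the rays, but it does not control the liftings. For example, let $Q=\mathbb R^2\times\mathbb R_+$ and $f=(\frac12,0)$. Let $\psi(r)$ equal $r_2$ if $r_2>0$, $2|r_1|$ if $r_2=0$, and $+\infty$ otherwise. The nondegenerate minimal function $\max\{r_2,\,2|r_1|-r_2\}$ agrees with $\psi$ on the rays $(\pm1,0)$ and $(0,1)$. For an integer variable with column $(\frac12,\frac1N)$, where $N$ is a positive integer, it needs a coefficient of at least $1-\frac1N$, whereas $\frac1N$ is a lifting of $\psi$.

Later sufficiency results do not settle the question either. Cornuéjols et al. [10] treat continuous variables only. Basu et al. [5] generate the cuts of rational pure integer corner polyhedra from finite functions, but the function assigned to the continuous variables need not be minimal for $\mathbb Z^q$, so it need not come from a maximal lattice-free set. Our first result shows that minimality, finiteness and the lifted coefficients can be kept at the same time.

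**Theorem 1** *Let $\psi$ be a minimal valid function for $S$, and let $\beta$ be a lifting of $\psi$ in (1). There is a nondegenerate minimal valid function $\varphi$ for $S$ such that*

*(i) $\varphi(r^j)=\psi(r^j)$ whenever $\psi(r^j)$ is finite;*

*(ii) $\beta$ is a lifting of $\varphi$;*

*(iii) $\varphi$ and $\psi$ have the same number of linear pieces, and $\varphi$ is rational-valued if the finite values of $\psi$ are rational.*

*If $Q=\mathbb R^q\times\mathbb R^n_+$, a single $\varphi$ works for all liftings $\beta$ of $\psi$.*

The integrality of the lifted variables is essential. Consider the model with fixed-charge variables

$$x=f+\sum_{j=1}^k r^js_j+\sum_{i=1}^n(p^iy_i+d^iu_i),\qquad x\in\mathbb Z^q,\quad s\ge0,\quad y\in\{0,1\}^n,\quad 0\le u\le y. \tag{2}$$

Here a lifting of a minimal function $\psi$ for $\mathbb Z^q$ is a pair $(\beta,\gamma)$ such that $\psi\big(x-f-\sum_i(p^iy_i+d^iu_i)\big)+\beta^\top y+\gamma^\top u\ge1$ for all $x\in\mathbb Z^q$, $y\in\{0,1\}^n$ and rational $0\le u\le y$. The lifted cut is $\sum_j\psi(r^j)s_j+\beta^\top y+\gamma^\top u\ge1$. In this model, degenerate functions give cuts that cannot even be approximated by combining nondegenerate ones.

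**Theorem 2** *There is a rational instance of (2) with $q=3$ and $n=4$, and a point of its linear relaxation, with the following properties. The point violates a cut lifted from a degenerate minimal valid function for $\mathbb Z^3$ that is finite on $r^1,\dots,r^k$. It satisfies every cut lifted from a nondegenerate minimal valid function for $\mathbb Z^3$.*

Theorem 1 rests on the fact that the validity of a minimal function is certified by finitely many of its finite values, even though the function may be infinite on most of $S-f$.

**Theorem 3** *Let $S$ be the set of integral points of a rational polyhedron $Q_0$, let $f\in\mathbb Q^q\setminus S$, and let $\psi$ be a minimal valid function for $S$.*

*(a) There is a finite set $X_0\subseteq\operatorname{dom}\psi$ such that every finite sublinear function that agrees with $\psi$ on $X_0$ is valid for $S$.*

*(b) For every finite $X\subseteq\operatorname{dom}\psi$ there is a nondegenerate minimal valid function $\varphi$ that agrees with $\psi$ on $X$ and satisfies Theorem 1(iii).*

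We use three classical results.

- Doignon [13]: among finitely many convex sets in $\mathbb R^q$ with no common integral point, there are at most $2^q$ with no common integral point.
- Hoffman [14]: the distance of a point from the solution set of a fixed feasible linear system is at most a constant times its largest violation.
- Kronecker: if $U$ is the smallest rational subspace containing $u$, then $\{\mu u\mid\mu\ge N\}+(U\cap\mathbb Z^q)$ is dense in $U$ for every $N$.

The use of Doignon's theorem in Lemma 5 follows Morán and Dey [15] and Averkov [2], and the approximation argument there is adapted from [4]. Reading a lifting as a function in higher dimension is an idea of [8]; see also [3, Lemma 10].

Let $T=S-f$ and let $K$ be the recession cone of $Q_0$, so that $T+(K\cap\mathbb Z^q)\subseteq T$. Finite sublinear functions on $\mathbb Q^q$ are identified with their continuous extensions to $\mathbb R^q$. Since the data are rational, validity need only be tested on rational $s$. The following criterion is a routine variant of arguments in [7].

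**Lemma 4** *A function $\psi$ is minimal valid if and only if it is sublinear, $\psi\ge1$ on $T$, and*

*(M) for all $r\in\mathbb Q^q$ and real $c<\psi(r)$, there are $z\in T$ and a rational $\lambda>0$ with $\lambda c+\psi(z-\lambda r)<1$.*

*Proof.* Let $\psi$ be minimal. If $r=\sum_j v^js_j$ with $s\ge0$ and $\psi(r)>\sum_j\psi(v^j)s_j$, then lowering $\psi(r)$ to the right-hand side preserves validity. Hence $\psi$ is sublinear. Lowering $\psi(r)$ to $c$ destroys validity, and a violated solution gives (M) with $\lambda=s_r$.

Conversely, the first two conditions give validity. If $\chi\le\psi$ is valid and $c=\chi(r)<\psi(r)$, then (M) contradicts $\lambda\chi(r)+\chi(z-\lambda r)\ge1$. □

Until the end of the proof of Theorem 3, $\psi$ is a fixed minimal valid function. A *cone* is a convex cone of $\mathbb Q^q$ containing $0$. Spans and closures are taken in $\mathbb R^q$, and $\operatorname{ri}G$ is the set of rational points in the relative interior of the closure $\bar G$; these points belong to $G$. As over $\mathbb R$, a cone $D$ is partitioned by the relative interiors of its faces, and $D\cap\operatorname{span}G=G$ for each face $G$.

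Let $G$ be a cone with polyhedral closure, let $V=\operatorname{span}G$, and let $A^\circ$ be a finite set of linear forms on $V$, each at most $\psi$ on $G$. We call $(G,A^\circ)$ *admissible* if $V\cap\operatorname{dom}\psi\subseteq G$ and

(M$_G$) whenever $r\in\operatorname{ri}G$, $c<\psi(r)$ and $ar\le c$ for all $a\in A^\circ$, condition (M) holds with $z-\lambda r\in G$.

Let $E\subseteq V\times\mathbb R$ be the closure of the set of rational points $(r,t)$ with $r\in V$ and $\psi(r)<t$. If $V\cap\operatorname{dom}\psi$ spans $V$, then $E$ has nonempty interior in $V\times\mathbb R$. By convexity, $\psi(r)<t$ at every rational interior point. In particular $(z,1)\notin\operatorname{int}E$ for $z\in T\cap V$.

**Lemma 5** *Let $(G,A^\circ)$ be admissible, and suppose that $V\cap\operatorname{dom}\psi$ spans $V$. Then $E$ has a finite irredundant description*

$$E=\{(r,t)\in V\times\mathbb R\mid ar\le t\ \ (a\in A),\quad br\le0\ \ (b\in B)\},\qquad A\ne\emptyset .$$

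*Let $\mathcal H$ consist of the forms $ar-t$ and $br$ in this description, and let $\delta(x)=\max\{0,\max_{h\in\mathcal H}h(x,1)\}$. There are a rational subspace $L\subseteq V$, on which all forms in $A\cup B$ vanish, and constants $\kappa,\delta_0>0$ such that*

$$\max\{\operatorname{dist}(x,L\cap K),\,|h(x,1)|\}\le\kappa\big(1+\delta(x)+\operatorname{dist}(x,T)\big)\qquad(x\in V,\ h\in\mathcal H), \tag{3}$$

$$\delta(z)=0\quad\text{or}\quad\delta(z)\ge\delta_0\qquad(z\in T\cap V). \tag{4}$$

*Proof.* For each $z\in T\cap V$, choose a linear form $h_z$ of norm one with $h_z\le0$ on $E$ and $h_z(z,1)\ge0$. The points of $T\cap V$ of norm at most $N$ are, after translation by $f$, the integral points of a compact convex set. By Doignon's theorem, there are at most $2^q$ forms $h_z$ such that at each of these points $z'$ one of them is nonnegative at $(z',1)$. Letting $N\to\infty$ along a subsequence, we obtain finitely many nonzero forms $h_i$, nonpositive on $E$, such that each $z\in T\cap V$ has $h_i(z,1)\ge0$ for some $i$.

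The open polyhedral cone

$$O=\{(r,t)\mid r\in\operatorname{relint}\bar G,\ \ ar<t\ (a\in A^\circ),\ \ h_i(r,t)<0\text{ for all }i\}$$

contains $\operatorname{int}E$. Suppose that a rational $(r,t)\in O$ has $\psi(r)>t$. Then (M$_G$) gives $z\in T\cap V$ with $(z,1)\in\lambda(r,t)+E$, so $h_i(z,1)<0$ for all $i$, a contradiction. Hence $E=\bar O$ is polyhedral. Moreover $A\neq\emptyset$, because $\psi$ never takes the value $-\infty$.

Let $\Omega=\{u\in V\cap K\mid(u,0)\in E\}$. Take $u\in\Omega$, let $U\subseteq V$ be the smallest rational subspace containing $u$, and let $v\in U$ be rational. We claim that $\psi(r+v)\le t$ for every rational $(r,t)\in\operatorname{int}E$. If not, (M) gives $z=\lambda(r+v)+r'\in T$ with $\lambda t+\psi(r')<1$.

By Kronecker's theorem, there are integral $w\in U$ and arbitrarily large $\mu$ with $w+\lambda v-\mu u$ arbitrarily small. A rational inequality of $K$ that is tight at $u$ is tight on $U$, so eventually $w\in K$ and $z+w\in T$. Also $(r+v+w/\lambda,\,t)$ is eventually in $\operatorname{int}E$, being the sum of $(\mu/\lambda)(u,0)$ and a point close to $(r,t)$. Thus $\psi(z+w)<\lambda t+\psi(r')<1$, a contradiction.

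It follows that $U\times\{0\}$ lies in the lineality space of $E$. Let $L$ be the span of the rational vectors of $V$ on which all forms in $A\cup B$ vanish. We have shown that $\Omega=L\cap K$. Hoffman's bound for the system defining $\Omega$ now gives (3) for the distance. The bound on $|h(x,1)|$ follows, because $h(\cdot,1)$ is invariant under translation by $L$.

By (3), the points $z\in T\cap V$ with $\delta(z)\le1$ are within bounded distance of $L$. Since $L$ is rational, they lie in finitely many translates of $L$. This gives (4). □

**Lemma 6** *If $(G,A^\circ)$ is admissible, then $V\cap\operatorname{dom}\psi$ spans $V$.*

*Proof.* By (M), Lemma 5 applies to the pair $(\mathbb Q^q\cap\operatorname{span}\operatorname{dom}\psi,\ \emptyset)$. Fix $r$ with $\psi(r)=+\infty$. Let $z,\lambda$ satisfy (M) for some $c>0$, and put $r'=z-\lambda r$. Then $\psi(r')<1$, so $\delta(r')=0$, and (3) gives $\psi(r')\ge-\kappa(1+\lambda\|r\|)$. Therefore $\lambda c<1+\kappa(1+\lambda\|r\|)$. Thus $\lambda\to0$ as $c\to\infty$, however $z$ and $\lambda$ are chosen.

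Now suppose that $V\cap\operatorname{dom}\psi$ spans a proper subspace $V'$ of $V$. Choose $r\in\operatorname{ri}G\setminus V'$, and an integral form $\pi$ that vanishes on $V'$ and has $\pi r>0$. For large $c$, (M$_G$) gives $z-\lambda r\in V'$. Then $\pi z=\lambda\pi r$ is positive and tends to $0$. This is impossible, since $\pi z\in\mathbb Z-\pi f$. □

Thus Lemma 5 applies to every admissible pair. Put $G'=\{r\in G\mid br\le0\ (b\in B)\}$. The description of $E$ shows that $G'$ spans $V$ and contains $G\cap\operatorname{dom}\psi$. It also shows that $\operatorname{ri}G'$ is the set of rational $r\in V$ with $br<0$ for all $b\in B$, and that

$$\psi(r)\ge\max_{a\in A}ar\quad\text{on }G,\qquad\text{with equality on }\operatorname{ri}G'. \tag{5}$$

Call $a\in A$ *new* if $a\notin A^\circ$, and call $b\in B$ *new* if it is positive somewhere on $G$. We use the same word for the corresponding members of $\mathcal H$.

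**Lemma 7** *Let $(G,A^\circ)$ be admissible with $|\mathcal H|\ge2$, and let $h\in\mathcal H$ be new. There is $z\in T\cap\operatorname{ri}G$ with $h(z,1)=0$ and $h'(z,1)<0$ for all other $h'\in\mathcal H$.*

*Proof.* Let $(r_0,t_0)$ be in the relative interior of the facet of $E$ defined by $h$. Since $h$ is new, $r_0\in\operatorname{relint}\bar G$ and $ar_0<t_0$ for all $a\in A^\circ$. Choose a rational $(r,c)$ near $(r_0,t_0)$ with $h(r,c)=\theta>0$ and $h'(r,c)\le-\epsilon$ for $h'\ne h$. Here $\epsilon>0$ is fixed, while $\theta$ can be taken arbitrarily small.

Since $(r,c)\notin E$, we have $\psi(r)>c$. So (M$_G$) gives $z\in T\cap\operatorname{ri}G$ with $(z,1)\in\lambda(r,c)+E$. Then $h'(z,1)\le-\lambda\epsilon$ for $h'\neq h$. Because $(z,1)\notin\operatorname{int}E$, we also have $0\le h(z,1)=\delta(z)\le\lambda\theta$.

Applying (3) to some $h'\ne h$ gives $\lambda\epsilon\le\kappa(1+\lambda\theta)$, so $\lambda$ stays bounded as $\theta\to0$. For small $\theta$ we get $\delta(z)<\delta_0$, and hence $\delta(z)=0$ by (4). □

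**Lemma 8** *Let $(G,A^\circ)$ be admissible. There is a finite $X\subseteq\operatorname{dom}\psi$ such that every finite sublinear $\varphi$ that agrees with $\psi$ on $X$ has the following properties.*

*(i) $\varphi\ge a$ on $V$ for all $a\in A$.*

*(ii) If $\varphi\ge1$ on $T\cap G'$, then $\varphi\ge1$ on $T\cap G$.*

*Proof.* For each $a\in A$ there is a rational $r\in V$ near which $\psi$ coincides with $a$ on $V\cap\mathbb Q^q$. Put in $X$ the point $r$ and the points $r\pm v$, where $v$ runs through a basis of $V$ of short rational vectors. Every subgradient of $\varphi$ at $r$ then restricts to $a$ on $V$. This gives (i).

Since $L\cap K$ is a rational polyhedral cone, there is $\rho$ such that each of its points is within distance $\rho$ of one of its integral points. Let $\kappa'=\kappa(1+1/\delta_0)$. For each new $b\in B$, let $z_b$ be the point given by Lemma 7, and choose $\eta>0$ with $az_b<1-\eta$ for all $a\in A$. For sufficiently small $\epsilon\in(0,\eta\delta_0]$, the compact set

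$$N_b=\{z_b+v-e\mid v\in L,\ \|v\|\le\rho,\ \ e\in V,\ \|e\|\le\kappa'\epsilon,\ be=\epsilon\}$$

is contained in the relatively open set $\{x\in V\mid b'x<0\ (b'\in B),\ ax<1-\eta\ (a\in A)\}$. So $N_b$ lies in the convex hull of finitely many rational points of that set. Add these points to $X$. By (5) and convexity, $\varphi\le1-\eta$ on $N_b$.

Let $z\in T\cap(G\setminus G')$. If $az\ge1$ for some $a\in A$, then $\varphi(z)\ge1$ by (i). Otherwise $\delta(z)=bz>0$ for some new $b$. By (3) and (4), we can write $z=u+e$ with $u\in L\cap K$ and $\|e\|\le\kappa'\delta(z)$. Let $\mu=\epsilon/\delta(z)$, so that $\mu\le\eta$. Choose an integral $w\in L\cap K$ with $\|w-\mu u\|\le\rho$. Then

$$z_b+w-\mu z=z_b+(w-\mu u)-\mu e\in N_b .$$

The point $z_b+w$ belongs to $T$. It also belongs to $G'$, because $z_b\in G'\cap\operatorname{ri}G$ and $L$ lies in the lineality spaces of $\bar G$ and $\bar G'$. Hence

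$$1\le\varphi(z_b+w)\le\mu\varphi(z)+1-\eta,$$

and $\varphi(z)\ge\eta/\mu\ge1$. □

*Proof of Theorem 3.* If $\psi$ is linear on $\mathbb Q^q$, let $X_0$ consist of the unit vectors and their negatives, and take $\varphi=\psi$. Assume from now on that it is not.

We shrink a cone $D\supseteq\operatorname{dom}\psi$ in finitely many steps, starting from $D=\mathbb Q^q$. Throughout, $D$ has finitely many faces. The relative interior of each face is the set of rational solutions of a finite homogeneous system of real linear equations and strict inequalities, so each face has polyhedral closure. Some faces are *settled*. A settled face $H$ carries a finite nonempty set $A_H$ of forms whose maximum is at most $\psi$ on $H$ and equals $\psi$ on $\operatorname{ri}H$. Initially no face is settled.

Choose an unsettled face $G$ of largest dimension. Every face $H\supsetneq G$ is settled. Let $A^\circ$ consist of the restrictions to $\operatorname{span}G$ of the forms in these sets $A_H$. We check that $(G,A^\circ)$ is admissible; only (M$_G$) needs an argument. Take $r,c$ as in (M$_G$) and $z,\lambda$ as in (M), and put $r'=z-\lambda r\in D$. If $r'\notin G$, then $z\in\operatorname{ri}H$ for a face $H\supsetneq G$ containing $r'$. For some $a\in A_H$ we would have

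$$1\le\psi(z)=\lambda ar+ar'\le\lambda c+\psi(r')<1,$$

which is impossible.

Replace $D$ by $D'=(D\setminus G)\cup G'$. This is a cone, because $G$ is a face. Its faces are of two kinds.

- The sets $H\cap D'$, where $H\not\subseteq G$ is a face of $D$. These keep the relative interior, the status and the forms of $H$.
- The faces of $G'$. Their relative interiors are obtained by intersecting the relative interior of a face of $G$ with one condition $br=0$ or $br<0$ for each $b\in B$.

By (5), we may declare $G'$ settled with $A_{G'}=A$. Its proper faces are unsettled and have smaller dimension than $G$. So faces are settled in order of nonincreasing dimension, and the process ends with all faces settled. At that point $D=\operatorname{dom}\psi$.

Let $X_0$ be the union of the sets given by Lemma 8 in all steps, and let $\varphi$ be finite and sublinear with $\varphi=\psi$ on $X_0$. By Lemma 8(i), $\varphi\ge\psi$ on $\operatorname{dom}\psi$. So $\varphi\ge1$ on $T\cap D$ for the final cone $D$. Going through the steps in reverse order and using Lemma 8(ii), we get $\varphi\ge1$ on $T$. This proves (a).

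For (b), list the new forms $a\in A$ of all steps as $a_1,\dots,a_m$. Let $H_i$ be the face of $\operatorname{dom}\psi$ whose relative interior was settled in the step that produced $a_i$. Lemma 7 applies to $a_i$. Indeed, if $|\mathcal H|=1$, then $\psi$ is linear on $V\cap\mathbb Q^q$. This is excluded in the first step. In a later step it forces the only form of $A$ to belong to the nonempty set $A^\circ$.

We thus obtain $z_i\in T\cap\operatorname{ri}H_i$ with $\psi(z_i)=1$, such that $\psi=a_i$ near $z_i$ in $H_i$. The sets $C_i=\{r\in H_i\mid\psi(r)=a_ir\}$ are cones. They cover $\operatorname{dom}\psi$, because a form that is not new is the restriction of a form of a larger face.

We claim that

$$\psi(z_i+z_j)<2\qquad(i\ne j). \tag{6}$$

Suppose that $\psi(z_i+z_j)=2$, and let $z_i+z_j\in C_l$. Then $H_i\subseteq H_l$ and $a_lz_i=1$. Near $z_i$ in $H_i$ we have $a_l\le\psi=a_i$, with equality at $z_i$, so $a_l$ restricts to $a_i$. Since $a_i$ is new, $H_l=H_i$ and $l=i$. In the same way $l=j$, which proves (6). It follows that $\psi$ has exactly $m$ linear pieces.

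Enlarge $X$ so that it contains $X_0$, all $z_i$ and all $z_i+z_j$. Let $v^i$ be the sum of the points of $X\cap C_i$. By sublinearity, the linear program

$$\min\Big\{\sum_{r\in X}\psi(r)s_r\ \Big|\ \sum_{r\in X}rs_r=v^i,\ s\ge0\Big\}$$

has value $\psi(v^i)=\sum_{r\in X\cap C_i}\psi(r)$. An optimal dual solution is a form $\tilde a_i$ on $\mathbb R^q$ with $\tilde a_i\le\psi$ on $X$ and $\tilde a_i=\psi$ on $X\cap C_i$. It can be chosen rational if $\psi$ is rational on $X$.

The function $\varphi=\max_i\tilde a_i$ agrees with $\psi$ on $X$, so it is valid by (a). By (6) it has exactly $m$ pieces, and $\tilde a_jz_i<1=\tilde a_iz_i$ for $j\ne i$. So $\varphi=\tilde a_i$ near $z_i$. If $c<\varphi(r)=\tilde a_ir$, then (M) holds for $\varphi$ with $z=z_i$ and small $\lambda$. Hence $\varphi$ is minimal. □

*Proof of Theorem 1.* For a function $\chi$ on $\mathbb Q^q$, define $\hat\chi(r,y)=\chi(r-Py)+\beta^\top y$ on $\mathbb Q^{q+n}$. The function $\hat\psi$ is sublinear. Since $\beta$ is a lifting, $\hat\psi$ is valid for $Q\cap\mathbb Z^{q+n}$ with respect to the point $(f,0)$.

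It also satisfies (M). If $c<\hat\psi(r,y)$, apply (M) for $\psi$ to $r-Py$ and $c-\beta^\top y$, and use the resulting $\lambda$ with the point $(z,0)$. So $\hat\psi$ is minimal. Let $\hat X_0$ be the set given by Theorem 3(a) for $\hat\psi$.

Apply Theorem 3(b) to $\psi$ and to

$$X=\{r-Py\mid(r,y)\in\hat X_0\}\cup\{r^j\mid\psi(r^j)<+\infty\}.$$

The resulting $\varphi$ satisfies (i) and (iii). The function $\hat\varphi$ is finite and sublinear, and it agrees with $\hat\psi$ on $\hat X_0$. Hence it is valid, which is (ii).

Finally, let $Q=\mathbb R^q\times\mathbb R^n_+$, and let $N$ be a positive integer with $NP$ integral. The number $\inf_{x\in\mathbb Z^q}\psi(x-f-Py)$ depends only on $y$ modulo $N$, and it is finite for $y=0$. So the liftings of $\psi$ are described by $\beta\ge0$ and the constraints with $y\in\{0,\dots,N-1\}^n$. They form a polyhedron with recession cone $\mathbb R^n_+$. It suffices to take the union of the sets $X$ over its vertices. □

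We turn to Theorem 2. The function we use comes from a pyramid with apex $f$. A nearby maximal lattice-free set with $f$ in its interior is obtained by tilting the four lateral facets. The fixed-charge variables are chosen so that each facet would have to be tilted less than the next one, which is impossible around a cycle.

*Proof of Theorem 2.* Let $f=(\frac12,\frac12,\frac13)$ and $T=\mathbb Z^3-f$. With indices taken modulo 4, let

$$g_1=(1,0,\tfrac23),\quad g_2=(0,1,\tfrac23),\quad g_3=(-1,0,\tfrac23),\quad g_4=(0,-1,\tfrac23).$$

These vectors satisfy $g_1+g_3=g_2+g_4$ and generate the cone $C=\{r\in\mathbb R^3\mid|r_1|+|r_2|\le\frac32r_3\}$. Let $\ell(r)=\frac35r_3$.

The pyramid $\{r\in C\mid\ell(r)\le1\}$ contains sixteen points of $T$. Four of them are $z_i=\frac12(g_i+g_{i+1})$. The other twelve lie in $\operatorname{int}C$ and have $\ell=1$; we call them *top points*. The top point $z_0=(\frac12,\frac12,\frac53)$ is in the interior of the cone generated by the top points.

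Define $\psi=+\infty$ outside $C$, $\psi=\ell$ on $\operatorname{int}C$ and at $0$, and

$$\psi(r)=\max\{2\xi,\ \ell(r)\}\qquad\text{for }r=\xi g_i+\zeta g_{i+1},\quad \xi>0,\ \zeta\ge0 .$$

On each facet of $C$, this is a sublinear function raised along one extreme ray. Since also $\psi\ge\ell$, the function $\psi$ is sublinear. It is valid because $\psi(z_i)=1$. Condition (M) holds for small $\lambda$ with the following choices.

- If $\psi(r)=\ell(r)$, take $z=z_0$.
- If $r=\xi g_i+\zeta g_{i+1}$ and $\psi(r)=2\xi$, take $z=z_i$.
- If $r$ violates the facet inequality of $C$ through $z_i$, take $z=z_i$. Then $z_i-\lambda r\in\operatorname{int}C$, where $\psi$ is close to $\frac25$.

So $\psi$ is minimal. For $\rho_i=g_i+4g_{i+1}$ we have $\psi(g_i)=\psi(\rho_i)=\ell(\rho_i)=2$ and $z_i=\frac38g_i+\frac18\rho_i$.

For $i=1,\dots,4$, let

$$p^i=-f-\tfrac14g_i,\qquad d^i=\tfrac1{20}(g_{i+1}-5g_{i-1}),\qquad \sigma_i(\tau)=\tfrac14g_i-\tau d^i .$$

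If $y$ is the $i$-th unit vector and $u_i=\tau$, then the argument of $\psi$ in the definition of a lifting is $x+\sigma_i(\tau)$. Up to a rotation that preserves $\mathbb Z^3$ and $\psi$,

$$\sigma_i(\tau)=\big(\tfrac14,\ -\tfrac3{10}\tau,\ \tfrac16+\tfrac2{15}\tau\big).$$

Let $\tau\in[0,1]$. If $x_3\ge1$, then $\psi(x+\sigma_i(\tau))\ge\frac7{10}$. If $x_3\le0$, the point lies outside $C$ unless $x=0$ and $\tau=0$, in which case the value is $\frac12$. Since $\psi\ge0$, it follows that $\beta=(\frac12,\frac12,\frac12,\frac12)$, $\gamma=0$ is a lifting of $\psi$. Its cut is

$$\sum_j\psi(r^j)s_j+\tfrac12\sum_iy_i\ge1. \tag{7}$$

Let $X^*$ consist of the $g_i$, the $\rho_i$ and the rational points of $\operatorname{int}C$. For a pair $(\beta,\gamma)$, put $\Gamma=\sum_i(\beta_i+\frac1{10}\gamma_i)$. Every lifting of a nondegenerate minimal function $\varphi$ satisfies

$$\beta_i+\gamma_i\tau\ge1-\varphi(x+\sigma_i(\tau))\qquad(x\in\mathbb Z^3,\ 0\le\tau\le1). \tag{8}$$

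*Claim. There are a finite $X\subset X^*$ and $\eta>0$ such that $\Gamma\ge\frac{21}{10}$ for every lifting of every nondegenerate minimal $\varphi$ with $|\varphi-\psi|\le\eta$ on $X$.*

Suppose not. Then there is a sequence of nondegenerate minimal functions $\varphi$ that converges to $\psi$ on $X^*$, with liftings that have $\Gamma<\frac{21}{10}$. We omit the index of the sequence. The subgradients of $\varphi$ at any fixed point of $\operatorname{int}C$ converge to $\ell$ [16, Theorems 10.8 and 24.5].

Let $a_i$ be a subgradient of $\varphi$ at $z_i$, for $i=0,\dots,4$. Then $a_0\to\ell$. For $i\ge1$ we have $a_i\le\varphi$ and $\frac38a_ig_i+\frac18a_i\rho_i=\varphi(z_i)\ge1$. This forces $a_ig_i\to2$ and $a_i\rho_i\to2$. Writing $t_i=-a_ig_{i-1}$, we obtain

$$a_ig_{i-1}=-t_i,\qquad a_ig_i=2+o(1),\qquad a_ig_{i+1}=o(1),\qquad a_ig_{i+2}=-t_i-2+o(1). \tag{9}$$

For rational $\epsilon>0$, evaluating $a_i\le\varphi$ at the interior point $g_i+\epsilon(g_{i-1}+g_{i+1})$ gives $2-\epsilon t_i\le\frac25(1+2\epsilon)+o(1)$. Hence $t_i\to\infty$.

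The set $\{\varphi\le1\}$ satisfies $a_0r\le1$ and $(a_i/t_i)r\le1/t_i$ for $i=1,\dots,4$. By (9), this system converges to the description of the pyramid, which is bounded. So eventually $\{\varphi\le1\}$ contains no points of $T$ other than the $z_i$ and the top points. By Lemmas 5 and 7 with $G=\mathbb Q^3$ and $A^\circ=\emptyset$, each linear piece of $\varphi$ is its gradient at a point of $T$ where $\varphi=1$. Therefore each piece is one of $a_1,\dots,a_4$, or is $\ell+o(1)$.

Pass to a subsequence on which the same index $i$ maximizes $t_i$, and consider

$$\sigma=\sigma_i(2/t_i)=\frac14g_i+\frac1{2t_i}g_{i-1}-\frac1{10t_i}g_{i+1}.$$

By (9),

$$a_i\sigma=o(1),\qquad a_{i-1}\sigma=\frac{t_{i-1}}{10t_i}+o(1),\qquad \frac{a_j\sigma}{t_j}\to-\frac14\quad(j=i+1,\ i+2).$$

Also $\ell(\sigma)\to\frac1{10}$. Thus $\varphi(\sigma)\le\frac1{10}+o(1)$, and (8) gives $\beta_i+2\gamma_i/t_i\ge\frac9{10}-o(1)$.

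For every $j$, inequality (8) with $x=0$ and $\tau=0$ gives $\beta_j\ge\frac12-o(1)$. With $x=(0,0,1)$ and $\tau=1$ it gives $\beta_j+\gamma_j\ge\frac{11}{50}-o(1)>0$. Interpolating each affine function $\beta_j+\gamma_j\tau$ at $\tau=\frac1{10}$, we find

$$\Gamma\ge\tfrac9{10}\big(\tfrac9{10}+3\cdot\tfrac12\big)-o(1)=\tfrac{54}{25}-o(1).$$

This contradicts $\Gamma<\frac{21}{10}$ and proves the Claim.

As rays $r^1,\dots,r^k$, take the points of $X$, the $g_i$, the $\rho_i$, the top points, and the four points $(0,0,1)+\sigma_i(\frac1{10})$. The last four lie in $\operatorname{int}C$ and have $\psi<1$. Let $\alpha_j=\psi(r^j)$.

Call $s\ge0$ *tight* if $\sum_jr^js_j\in T$ and $\alpha^\top s=1$. The tight vectors span $\mathbb R^k$, as the following three families show.

- Each top point, used alone as a ray, gives a tight vector.
- Each other ray $r$ different from the $g_i$ has $\psi(r)=\ell(r)$. Writing $z_0-\epsilon r$ as a conic combination of top points gives a tight vector.
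- Each identity $z_i=\frac38g_i+\frac18\rho_i$ gives a tight vector.

Let $\bar s$ be the average of $k$ linearly independent tight vectors $s^1,\dots,s^k$.

Let $\varphi$ be any nondegenerate minimal function, with any lifting $(\beta,\gamma)$. Put $\alpha'_j=\varphi(r^j)$ and $\Delta=\|\alpha'-\alpha\|_\infty$. By validity, $(\alpha'-\alpha)^\top s^l\ge0$ for every $l$. Hence there is a constant $c>0$, independent of $\varphi$, with

$$\alpha'^\top\bar s=1+\frac1k\sum_l\big|(\alpha'-\alpha)^\top s^l\big|\ge1+c\Delta .$$

Moreover, (8) with $x=(0,0,1)$ and $\tau=\frac1{10}$ gives $\Gamma\ge-4\Delta$.

For small $\theta>0$, consider the point of the linear relaxation given by

$$s=\big(1-\tfrac{21}{10}\theta\big)\bar s,\qquad y_i=\theta,\qquad u_i=\tfrac1{10}\theta\qquad(i=1,\dots,4).$$

At this point the left-hand side of (7) is $1-\frac1{10}\theta<1$. The left-hand side of the cut lifted from $\varphi$ is at least

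$$\big(1-\tfrac{21}{10}\theta\big)(1+c\Delta)+\theta\Gamma .$$

If $\Delta\le\eta$, this is at least $1$ by the Claim. If $\Delta>\eta$, it is at least $1-\frac{21}{10}\theta+\frac12c\eta$, and hence at least $1$, provided that $\theta$ is small in terms of $c$ and $\eta$ alone. □

The obstruction in this proof occurs at $u_i=2/t_i$, which tends to $0$. If the variables $u_i$ are restricted to multiples of $1/N$, for any fixed $N$, then Theorem 1 applies and (7) is again the lifted cut of a nondegenerate minimal function.
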